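\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Number of Discount Factors Needed to Test for a Stationary
Blackwell-Nash Equilibrium in Two-Player Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-player stochastic games with finitely many states and actions.
Call a game $k$-consistent if any $k$ discount factors close enough to one have
a common stationary Nash equilibrium. We find the least $k$ for which this
forces the existence of a stationary Blackwell-Nash equilibrium (BNE). If there
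are $n\ge2$ states and the players' sets of stationary strategies have
dimensions $d_1\ge d_2\ge1$, the answer is
\[
\min\Big\{d_1+1,\ n+\Big\lfloor\frac{n-1}{2}\Big\rfloor\max\{d_2-2,0\}\Big\}.
\]
Thus two discount factors are enough for two states, whereas for three states
the number grows linearly with the number of actions. For single controller
games in which both players have a choice, the answer is $\min\{d+1,n\}$, where
$d$ is the dimension for the player who does not control the transitions. We
construct games showing that both numbers are best possible for all these
values of the parameters. The same numbers are exact in continuous time. For
history dependent strategies in discrete time no finite number works: we give a
three-state game without any BNE in which every sequence of discount factors
with $\sum_j(1-\beta_j)\le1/2$ has a common Nash equilibrium.
\end{abstract}

\section{Introduction}

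A finite Markov decision process (MDP) has a stationary policy that is optimal
for all discount factors near one \cite{Blackwell}. The corresponding notion for
games, the Blackwell-Nash equilibrium (BNE), was studied by Singh, Hemachandra
and Rao \cite{SHR}, who proved existence for single controller games with
additive rewards. Singh and Hemachandra \cite{SH} showed that a pure equilibrium
at \emph{one} discount factor is a BNE if its transition matrix has identical
rows or is the identity, and its rewards satisfy certain inequalities. They also
gave a two-state single controller game with no stationary BNE. The failure in
that game is visible from \emph{two} discount factors, since no two of them
share a stationary equilibrium. They obtained parallel results in continuous
time. Later, Cavounidis et al.\ \cite{CGHST} studied Blackwell equilibria of
repeated games, where indifference over an interval of discount factors
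restricts the mixed actions that can be played. For MDPs and zero sum perfect
information games, solving the problem at one discount factor near one is
enough, and Allamigeon et al.\ \cite{AGGK} give upper and lower bounds on how
near it must be.

In this paper, we ask how many discount factors must be examined together in a
general two-player game. We call a game $k$-consistent if any $k$ discount
factors near one have a common stationary Nash equilibrium, and we look for the
least $k$ that guarantees a stationary BNE. Let $n$ be the number of states, and
let $d_i$ be the dimension of the set of stationary strategies of player $i$.
We have not seen this question in the literature, but a bound follows from the
Helly-type theorems of Matou\v{s}ek \cite{Matousek} and And\'ujar Guerrero
\cite[Theorem C]{Andujar}. These imply that a semialgebraic family of closed
subsets of a compact $D$-dimensional polytope, any $D+1$ of which intersect, can
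be pierced by finitely many points. Applied to the sets of equilibria, this
shows that $k=d_1+d_2+1$ is enough. The example in \cite{SH} shows that $k=1$ is
not.

We close this gap. For $n\ge2$ and $d_1\ge d_2\ge1$ the least $k$ is
\begin{equation}\label{K}
K(n,d_1,d_2)=\min\big\{d_1+1,\ n+\nu(d_2-2)^+\big\},\qquad
\nu=\Big\lfloor\frac{n-1}{2}\Big\rfloor,
\end{equation}
where $x^+=\max\{x,0\}$ (Theorems \ref{upper} and \ref{lower}). In particular,
for every $m\ge3$ there is a three-state game, with $m\times m$ actions at one
state and no choices elsewhere, that is $(m-1)$-consistent and has no stationary
BNE. Its transition probabilities can be arbitrarily close to uniform. So no
fixed number of discount factors works even arbitrarily near the state
independent transitions used in \cite{SH}. Single controller games behave
differently. If player 2 is the controller, $n\ge2$ and $d_1,d_2\ge1$, the least
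$k$ is $\min\{d_1+1,n\}$ (Theorem \ref{sc}). Both formulas remain exact in
continuous time (Theorem \ref{ct}). Stationarity is essential: with history
dependent strategies, a single discrete time game passes the test for every $k$
and still has no BNE (Theorem \ref{hist}).

The paper is arranged as follows. Section \ref{DT} treats discrete time games.
Section \ref{CT} transfers the results on stationary strategies to continuous
time. Section \ref{concl} has some closing comments.

\section{Discrete time stochastic games}\label{DT}

We use the model of \cite{SH}. A game has a finite state space $S$, finite
action sets $A^1(s)$ and $A^2(s)$, rewards $r^i(s,a^1,a^2)$ and transition
probabilities $p(s'|s,a^1,a^2)$. Rewards and transitions are extended
multilinearly to mixed actions. We put
\[
n=|S|,\qquad d_i=\sum_{s\in S}\big(|A^i(s)|-1\big),\quad i=1,2.
\]
The sets $F_S$ and $G_S$ of stationary strategies of the two players are
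polytopes of dimensions $d_1$ and $d_2$. We always assume $n\ge2$ and
$d_1,d_2\ge1$. In the remaining cases the game is a repeated game or an MDP, and
it has a stationary BNE.

A pair $(f,g)\in F_S\times G_S$ induces a transition matrix $P(f,g)$, reward
vectors $r^i(f,g)$ and, for $\beta\in[0,1)$, value vectors
\[
v^i_\beta(f,g)=[I-\beta P(f,g)]^{-1}r^i(f,g).
\]
The pair is a Nash equilibrium at $\beta$ if each strategy is a best response to
the other from every initial state. Let $E(\beta)$ be the compact set of these
pairs. We write $\one$ for the vector of ones in $\R^n$.

\begin{definition}
A pair $(f,g)$ is a \emph{stationary BNE} if, for some $\beta_0<1$, it belongs
to $E(\beta)$ for all $\beta\in[\beta_0,1)$. The game is \emph{$k$-consistent}
if, for some $\beta_0<1$,
\[
E(\beta_1)\cap\dots\cap E(\beta_k)\ne\emptyset,\qquad
\forall\ \beta_1,\dots,\beta_k\in[\beta_0,1).
\]
\end{definition}

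Every game is $1$-consistent \cite{Fink}, and a game with a stationary BNE is
$k$-consistent for all $k$.

\begin{remark}\label{pad}
Duplicating an action of player $i$ at one state increases $d_i$ by one. Adding
an absorbing state that has no choices and cannot be entered increases $n$ by
one. Neither operation changes which sets of discount factors have a common
stationary equilibrium, and both preserve the single controller property. Hence
an example with given parameters yields examples with all larger parameters.
\end{remark}

\subsection{Preliminary results and notation}

We often replace $\beta\in(0,1)$ by the interest rate $\rho=(1-\beta)/\beta$.
We first split the equilibrium conditions into one system for each player. We
then prove four lemmas on families of sets indexed by $\rho$.

\subsubsection{Equilibria with given supports}

Fix supports $J^1,J^2$, that is, nonempty sets $J^i(s)\subseteq A^i(s)$ for all
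$s$. Choose a pure strategy $\pi$ of player 2 with $\pi(s)\in J^2(s)$. For
$f\in F_S$ put $Q(f)=P(f,\pi)-I$ and $w(f)=r^2(f,\pi)$, so that
$\beta v^2_\beta(f,\pi)=[\rho I-Q(f)]^{-1}w(f)$. If player 2 deviates from $\pi$
once, to action $b$ at state $s$, his loss is
\begin{equation}\label{loss}
\ell_{s,b}(f,\rho)=r^2(s,f,\pi(s))-r^2(s,f,b)
+\Delta_{s,b}(f)\,[\rho I-Q(f)]^{-1}w(f),
\end{equation}
where $\Delta_{s,b}(f)$ is the row vector $p(\cdot|s,f,\pi(s))-p(\cdot|s,f,b)$.

A stationary policy in a discounted MDP is optimal if and only if each action it
uses attains the maximum in the optimality equation \cite{Puterman}. Hence a
strategy with support exactly $J^2$ is a best response to $f$ if and only if,
for all $s$,
\begin{equation}\label{system}
\ell_{s,b}(f,\rho)=0,\ \ \forall\ b\in J^2(s),\qquad
\ell_{s,b}(f,\rho)\ge0,\ \ \forall\ b\notin J^2(s).
\end{equation}
In that case every strategy supported within $J^2$ is a best response. Note that
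\eqref{system} has at most $d_2$ inequalities.

Let $C^1_\rho$ be the set of $f$ that are supported within $J^1$ and satisfy
\eqref{system}. Define $C^2_\rho\subseteq G_S$ in the same way, with the players
interchanged. These are compact sets, and they have the following properties.

\smallskip
\noindent\textbf{P1}. $C^1_\rho\times C^2_\rho\subseteq E(\beta)$.

\noindent\textbf{P2}. Every pair in $E(\beta)$ with supports exactly $J^1,J^2$
belongs to $C^1_\rho\times C^2_\rho$.

\noindent\textbf{P3}. After multiplication by a positive factor,
$\ell_{s,b}(f,\rho)$ is a polynomial in $(f,\rho)$ of degree at most $n-1$ in
$\rho$.
\smallskip

To see \textbf{P3}, note that $Q(f)\one=0$ and $\Delta_{s,b}(f)\one=0$. So the
last term of \eqref{loss} can be computed in the space $\R^n/\R\one$, of
dimension $n-1$. The characteristic polynomial of $Q(f)$ on this space is monic
and has no positive root, so it is positive for $\rho>0$. Multiply by it and use
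Cramer's rule. The same degree bound appears in \cite[Theorem 3.7]{AGGK}.

\subsubsection{Families of compact sets}

Let $Y$ be a compact subset of a Euclidean space, and let $(C_\rho)_{\rho>0}$ be
closed subsets of $Y$. A point is \emph{persistent} if it lies in $C_\rho$ for
all small $\rho$. Put $L_0=Y$ and
\[
L_{j+1}=\big\{\lim_m z_m:\ z_m\in L_j\cap C_{\rho_m},\ \rho_m\to0\big\}.
\]
The sets $L_0\supseteq L_1\supseteq\cdots$ are compact.

A statement about $(\rho_1,\dots,\rho_k)$ holds \emph{for separated $k$-tuples}
if it is true when $\rho_1>0$ is small enough, then $\rho_2>0$ is small enough,
and so on, each threshold being allowed to depend on the earlier choices. The
conjunction of finitely many such statements is again such a statement. For each
$\varepsilon>0$, one such statement is that the $\rho_j$ are distinct and
smaller than $\varepsilon$.

\begin{lemma}\label{sep}
If $L_k=\emptyset$, then $C_{\rho_1}\cap\dots\cap C_{\rho_k}=\emptyset$ for
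separated $k$-tuples.
\end{lemma}

\begin{proof}
If a compact set $Z$ is disjoint from $L_{j+1}$, then $Z\cap C_\rho$ is disjoint
from $L_j$ for all small $\rho$. Otherwise a convergent subsequence would give a
point of $Z\cap L_{j+1}$. Start with $Z=Y$, which is disjoint from $L_k$, and
apply this $k$ times.
\end{proof}

The next lemma is a version of the dimension bound that follows from
\cite{Matousek,Andujar}. We give a direct proof, using standard facts about
semialgebraic sets \cite{BCR}.

\begin{lemma}\label{dim}
Let $Y$ and $\{(\rho,z):z\in C_\rho\}$ be semialgebraic, with $\dim Y\le d$. If
there is no persistent point, then $L_{d+1}=\emptyset$.
\end{lemma}

\begin{proof}
For $z\in Y$, the set $\{\rho:z\in C_\rho\}$ is a finite union of points and
intervals. It contains no interval $(0,\varepsilon)$. So the semialgebraic
function
\[
\psi(z)=\inf\big(\{\rho:z\in C_\rho\}\cup\{1\}\big)
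\]
is positive on $Y$. Each $L_j$ is semialgebraic. If it is nonempty, partition it
into finitely many semialgebraic pieces on which $\psi$ is continuous. Suppose
that $z\in L_j$ lies in the frontier $\overline W\setminus W$ of no piece $W$.
Then a neighbourhood of $z$ in $L_j$ lies in one piece, and $\psi$ is bounded
away from zero near $z$ in $L_j$. Therefore $z\notin L_{j+1}$. The frontier of a
nonempty semialgebraic set has smaller dimension than the set. Hence
$\dim L_{j+1}<\dim L_j$, where $\dim\emptyset=-1$.
\end{proof}

To bring in the number of states, we follow the signs of the coefficients of the
constraints along a suitable sequence of points. Suppose that $C_\rho$ is the
set of $z\in Y$ satisfying finitely many inequalities, indexed by $a$,
\begin{equation}\label{scale}
\sum_{t=0}^{T}c_{a,t}(z)\,\varphi_t(\rho)\ge0.
\end{equation}
Here the $c_{a,t}$ are continuous, the $\varphi_t$ are positive, and
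$\varphi_{t+1}(\rho)/\varphi_t(\rho)\to0$ as $\rho\to0$. We call $(a,t)$ a
\emph{defect} of $z$ if $c_{a,t}(z)<0$ and $c_{a,t'}(z)=0$ for all $t'<t$. A
point without a defect is persistent.

\begin{lemma}\label{ladder}
Suppose that \eqref{scale} has no persistent point and that $L_k\ne\emptyset$.
For every $M>0$ there are points $z_0,\dots,z_k\in Y$ and pairs
$(a_0,t_0),\dots,(a_k,t_k)$ such that:
\begin{enumerate}
\item[(i)] a coefficient that is nonzero at $z_j$ has the same sign at
$z_{j+1},\dots,z_k$;
\item[(ii)] $(a_j,t_j)$ is a defect of $z_j$;
\item[(iii)] if $j<k$, then $c_{a_j,t}(z_{j+1})>0$ for some $t<t_j$;
\item[(iv)] if $j>0$, then $c_{a_j,t_j}(z_{j-1})=0$;
\item[(v)] if $j>0$, then $c_{a_j,t}(z_j)>M|c_{a_j,t_j}(z_j)|$ for some $t>t_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $z_0\in L_k$. Given $z_j\in L_{k-j}$ with $j<k$, there are pairs
$(z,\rho)$ arbitrarily close to $(z_j,0)$ with $z\in L_{k-j-1}\cap C_\rho$.
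Choose such a pair $(z_{j+1},\rho_{j+1})$ so close that all nonzero coefficients
at $z_j$ keep their signs, and
\begin{gather}
\sum_{t'\ge t}c_{a,t'}(z_{j+1})\varphi_{t'}(\rho_{j+1})<0
\quad\text{for every defect $(a,t)$ of $z_j$},\label{tail}\\
M\sum_{t'>t}\varphi_{t'}(\rho_{j+1})<\varphi_t(\rho_{j+1})
\quad\text{for every }t.\label{small}
\end{gather}
For each $j$ let $(a_j,t_j)$ be any defect of $z_j$. Then (i) and (ii) hold.

Since $z_{j+1}\in C_{\rho_{j+1}}$, \eqref{tail} shows that for every defect
$(a,t)$ of $z_j$ there is $t'<t$ with $c_{a,t'}(z_{j+1})>0$. This gives (iii).
It also shows that consecutive points have no common defect. If
$c_{a_j,t_j}(z_{j-1})$ were nonzero, then by (i) the pair $(a_j,t_j)$ would be a
defect of $z_{j-1}$ as well as of $z_j$. This gives (iv). Finally, if (v)
failed, then by \eqref{small} the point $z_j$ would violate inequality $a_j$ at
$\rho_j$.
\end{proof}

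\begin{lemma}\label{count}
Let $C_\rho$ be defined in $Y$ by $U$ inequalities \eqref{scale}, with $T=n-1$
and $\varphi_t(\rho)=\rho^t$. If there is no persistent point, then
$L_k=\emptyset$ for $k=n+\nu(U-2)^+$.
\end{lemma}

\begin{proof}
Suppose $L_k\ne\emptyset$, and apply Lemma \ref{ladder} with $M=1$. Fix an
inequality $a$. Let $N_a$ be the number of $j\in\{0,\dots,k\}$ with $a_j=a$, and
let $e_a$ be the number of such $j$ in $\{0,k\}$. We count the nonzero
coefficients of inequality $a$ at the last point $z_k$, using (i) throughout.

Each $j$ with $a_j=a$ gives a negative coefficient of index $t_j$. If $j<k$, it
also gives a positive coefficient of some index $t<t_j$, by (iii). If $j'>j$ and
$a_{j'}=a$, this coefficient is already positive at $z_{j'}$, so $t_{j'}<t$. All
these indices are therefore different. By (v), the first $j$ with $a_j=a$ gives
one more positive coefficient, of index larger than all of them, unless $j=0$.
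There are only $n$ coefficients, so
\[
2N_a+1-e_a\le n.
\]
This also holds when $N_a=0$. Thus $N_a\le\lfloor(n-1+e_a)/2\rfloor$, and
$\sum_a e_a=2$.

If $n$ is odd, this bound is $\nu+1$ when $e_a=2$ and $\nu$ otherwise. If $n$ is
even, it is $\nu+1$ when $e_a\ge1$ and $\nu$ otherwise. In both cases,
\[
k+1=\sum_aN_a\le\nu U+(n-2\nu)=n+\nu(U-2)\le k,
\]
which is a contradiction.
\end{proof}

\begin{remark}\label{scheme}
Both upper bounds below are proved in the same way. Suppose that the game has no
stationary BNE. By \textbf{P1}, for each pair of supports there is an $i$ such
that $(C^i_\rho)$ has no persistent point. We show that
$C^i_{\rho_1}\cap\dots\cap C^i_{\rho_k}=\emptyset$ for separated $k$-tuples.
There are finitely many pairs of supports. So, by \textbf{P2}, separated
$k$-tuples have no common stationary equilibrium, and the game is not
$k$-consistent.
\end{remark}

\subsection{Single controller stochastic games}

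In this subsection $p(s'|s,a^1,a^2)$ does not depend on $a^1$. We do not assume
$d_1\ge d_2$. For $k=1$, the following game has the same transitions as the
counterexample in \cite{SH}.

\begin{example}\label{ex-sc}
Let $k\ge1$ and $S=\{0,1,\dots,k\}$. Player 1 chooses $a\in\{-1,1\}$ at each
state $s<k$ and has one action at state $k$. Player 2 has a choice only at state
$0$. There the action \emph{stay} keeps the game at $0$, and the action
\emph{go} moves it to $1$. The game then moves along
$1\to2\to\dots\to k\to0$. Player 2 receives
\[
r^2(0,a,\text{stay})=0,\quad r^2(0,a,\text{go})=4^ka,\quad
r^2(s,a)=2^ka\ \ (0<s<k),\quad r^2(k)=1.
\]
Player 1 receives $1$ at $(0,1,\text{stay})$ and at $(0,-1,\text{go})$, and $0$
otherwise. The parameters are $n=k+1$, $d_1=k$ and $d_2=1$.
\end{example}

\begin{theorem}\label{sc}
Let $n\ge2$, $d_1,d_2\ge1$ and $K'=\min\{d_1+1,n\}$. Among games with these
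parameters in which player 2 controls the transitions,
\begin{enumerate}
\item[(a)] some $(K'-1)$-consistent game has no stationary BNE;
\item[(b)] every $K'$-consistent game has a stationary BNE.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Remark \ref{pad}, it is enough to treat Example \ref{ex-sc} with
$k=K'-1$. Fix $f$. Let $w_s$ be the expected reward of player 2 at state $s$,
where $w_0$ refers to the action go, and put
\[
\theta_f(\beta)=w_0+w_1\beta+\dots+w_{k-1}\beta^{k-1}+\beta^k.
\]
From state $0$, always staying is worth $0$ and always going is worth
$\theta_f(\beta)/(1-\beta^{k+1})$. Player 1 cannot affect the transitions, so
his best responses maximize his immediate reward at each state.

If player 2 always stays, player 1 chooses $1$ at state $0$. Then
$\theta_f(\beta)\ge4^k-(k-1)2^k-1>0$, and staying is not optimal. If player 2
always goes, player 1 chooses $-1$. Then $\theta_f(\beta)<0$, and going is not
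optimal. So player 2 mixes in every equilibrium, which requires
$\theta_f(\beta)=0$. As $\theta_f$ has at most $k$ roots, there is no stationary
BNE.

Now take $\beta_1,\dots,\beta_k\in[0,1)$. The coefficients of
$\prod_j(\beta-\beta_j)$ have absolute value at most $2^k$, so this polynomial
is $\theta_f$ for some $f$. Together with $g(0)=(1/2,1/2)$, this $f$ is an
equilibrium at every $\beta_j$.

(b) We follow Remark \ref{scheme}. The best responses of player 1 do not depend
on $\rho$, and hence neither does $C^2_\rho$. If this family has no persistent
point, its members are empty and we are done. So assume that $(C^1_\rho)$ has no
persistent point. Let $Y$ be the set of strategies supported within $J^1$. Lemma
\ref{dim} gives $L_{d_1+1}=\emptyset$. By Lemma \ref{sep}, it remains to prove
$L_n=\emptyset$.

In \eqref{loss}, $Q$ and $\Delta_{s,b}$ are now independent of $f$. We use the
decomposition behind the Laurent expansion of Miller and Veinott \cite{MV}. The
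eigenvalue $1$ of a stochastic matrix is semisimple. Hence
$\R^n/\R\one=V_0\oplus V_1$, where $Q$ vanishes on $V_0$ and restricts to an
invertible map $Q_1$ of $V_1$. Put $n_i=\dim V_i$, so that $n_0+n_1=n-1$. The
polynomial $\chi(\rho)=\det(\rho I-Q_1)$ is positive for $\rho\ge0$, and
\[
(\rho I-Q_1)^{-1}=-Q_1^{-1}+\rho\,Q_1^{-1}(\rho I-Q_1)^{-1}.
\]
Write each equation in \eqref{system} as two inequalities. By Cramer's rule the
system has the form \eqref{scale}, with $T=n_1+1$ and
\[
\varphi_0=1/\rho,\qquad\varphi_1=1,\qquad
\varphi_t=\rho^{t-1}/\chi(\rho)\quad(2\le t\le T).
\]
Each $c_{a,0}$ is a fixed linear form on $V_0$, evaluated at the $V_0$-component
of $w(f)$. Each $c_{a,t}$ with $t\ge2$ is a fixed linear form on $V_1$,
evaluated at the $V_1$-component. Let $\mathcal F$ be the finite set of these
forms on $V_1$. Choose $M>0$ larger than the absolute value of every coordinate
of a member of $\mathcal F$ in any basis of the dual space $V_1^*$ contained in
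$\mathcal F$.

Suppose $L_n\ne\emptyset$, and apply Lemma \ref{ladder} with $k=n$. By (iii) and
(v) we have $1\le t_j<T$ for $1\le j\le n-1$. In particular $n_1\ge1$. These
$n-1$ values of $j$ fall into two cases.

\smallskip
\noindent\textbf{Case I:} $t_j=1$. By (i)--(iii), $c_{a_j,0}$ vanishes at
$z_0,\dots,z_j$ but not at $z_{j+1}$. This triangular pattern makes the
corresponding forms on $V_0$ linearly independent. So Case I occurs at most
$n_0$ times.

\smallskip
\noindent\textbf{Case II:} $t_j\ge2$. By (i), (ii) and (iv), $c_{a_j,t_j}$
vanishes at $z_0,\dots,z_{j-1}$ but not at $z_j$. So the corresponding forms on
$V_1$ are linearly independent.
\smallskip

Case II occurs at least $n-1-n_0=n_1$ times, so its forms are a basis of
$V_1^*$. Let $j$ be the first index in Case II. All the basis forms except
$c_{a_j,t_j}$ vanish at $z_j$. Therefore
$|c_{a_j,t}(z_j)|\le M|c_{a_j,t_j}(z_j)|$ for every $t\ge2$. This contradicts
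(v).
\end{proof}

\subsection{General stochastic games}

We now let both players affect the transitions. We number them so that
$d_1\ge d_2$, and we let $K=K(n,d_1,d_2)$ be given by \eqref{K}. If $n\ge3$,
then $\nu\ge1$. Hence
\begin{equation}\label{Kfacts}
K=2\ \text{ if }n=2,\qquad K\ge d_2+1\ \text{ if }n\ge3.
\end{equation}

\subsubsection{A sufficient condition}

\begin{theorem}\label{upper}
Let $n\ge2$ and $d_1\ge d_2\ge1$. A game with these parameters has a stationary
BNE if and only if it is $K$-consistent.
\end{theorem}

\begin{proof}
Only sufficiency needs proof, and we follow Remark \ref{scheme}. Suppose that
$(C^i_\rho)$ has no persistent point, and let $i'$ be the other player. At least
one of the following cases occurs. For $i=1$ this is the definition of $K$, and
for $i=2$ it follows from \eqref{Kfacts}.

\smallskip
\noindent\textbf{Case I:} $K\ge d_i+1$. Lemmas \ref{dim} and \ref{sep} show that
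$\bigcap_jC^i_{\rho_j}=\emptyset$ for separated $K$-tuples.

\smallskip
\noindent\textbf{Case II:} $K\ge n+\nu(d_{i'}-2)^+$. By \textbf{P3}, we may
regard the equations and inequalities defining $C^i_\rho$ as polynomial, of
degree at most $n-1$ in $\rho$. Let $Y$ be the compact set of strategies
supported within $J^i$ for which the equations hold identically in $\rho$. Since
$K\ge n$, a strategy that belongs to $C^i_\rho$ for $K$ distinct values of
$\rho$ lies in $Y$. The family $(Y\cap C^i_\rho)$ has no persistent point and is
defined in $Y$ by at most $d_{i'}$ inequalities. Lemmas \ref{count} and
\ref{sep}, applied to this family, show that $\bigcap_jC^i_{\rho_j}=\emptyset$
for separated $K$-tuples.
\end{proof}

\subsubsection{A matching counterexample}

We first construct polynomials for which the count in Lemma \ref{count} is
tight. We then turn them into the losses of a player in a game. Let
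\begin{equation}\label{range}
n\ge3,\qquad 2\le U\le k\le n-1+\nu(U-2).
\end{equation}
Define the exponents
\[
m_j=n-1-\lfloor j/U\rfloor-\lceil j/U\rceil,\qquad j\ge0.
\]
Thus $m_0=n-1$, $m_j=n-2$ for $0<j<U$, and $m_{j+U}=m_j-2$. The upper bound on
$k$ in \eqref{range} equals $\nu U$ for odd $n$ and $\nu U+1$ for even $n$. In
both cases $m_j\ge1$ for $j<k$, and $m_k\ge0$.

For $y=(y_1,\dots,y_k)\ge0$, set $y_0=1$ and $y_{k+1}=0$. For
$u=0,\dots,U-1$, define
\begin{equation}\label{h}
h_u(y,\rho)=\sigma_u\rho^{n-1}+
\sum_{\substack{0\le j\le k\\ j\equiv u\ (\mathrm{mod}\ U)}}
\big(-y_j\rho^{m_j}+2y_{j+1}\rho^{m_j-1}\big),
\end{equation}
where $\sigma_0=0$ and $\sigma_u=1$ for $u>0$. Each $h_u$ is affine in $y$ and is
a polynomial of degree at most $n-1$ in $\rho$. For instance, if $n=3$ and
$U=k$, then
\[
h_0=-\rho^2+2y_1\rho-y_k,\qquad h_u=\rho^2-y_u\rho+2y_{u+1}\quad(0<u<k).
\]
This chain of quadratics is in the spirit of Khachiyan's example in semidefinite
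programming (see \cite{PT}).

\begin{lemma}\label{poly}
\begin{enumerate}
\item[(a)] Let $1/2\ge\rho_1\ge\dots\ge\rho_k>0$ and $y_j=\rho_1\cdots\rho_j$
for $1\le j\le k$. Then $h_u(y,\rho_i)\ge0$ for all $u$ and $i$.
\item[(b)] Let $y\ge0$, and let $j\in\{0,\dots,k\}$ be the largest index with
$y_j>0$. For all small $\rho>0$ we have $h_{j\bmod U}(y,\rho)<0$ and, if
$j\ge1$, also $h_{(j-1)\bmod U}(y,\rho)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\rho=\rho_i$, and consider the negative term $-y_j\rho^{m_j}$ of $h_u$.
If $j<i$, then $y_j\rho\le y_j\rho_{j+1}=y_{j+1}$, so
\[
y_j\rho^{m_j}\le y_{j+1}\rho^{m_j-1}.
\]
The right side is half of the next positive term. If $j\ge i$, then
$y_j=y_{j-1}\rho_j\le y_{j-1}\rho$. The $y_j$ decrease and $U\ge2$, so
\[
y_j\rho^{m_j}\le y_{j-1}\rho^{m_j+1}\le
\begin{cases}
y_{j-U+1}\,\rho^{m_{j-U}-1}&\text{if }j\ge U,\\
\rho^{n-1}&\text{if }0<j<U.
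\end{cases}
\]
The first bound is half of the preceding positive term. The second is the term
$\sigma_u\rho^{n-1}$, and it is used only for $j=u$. Each other positive term is
used by at most its two neighbours. Hence $h_u(y,\rho)\ge0$.

(b) Read the terms of \eqref{h} from left to right, in increasing order of $j$.
The powers of $\rho$ strictly decrease, and the subscripts of $y$ strictly
increase. So the nonzero term of lowest degree is $-y_j\rho^{m_j}$ in
$h_{j\bmod U}$, and it is $2y_j\rho^{m_{j-1}-1}$ in $h_{(j-1)\bmod U}$.
\end{proof}

\begin{example}\label{ex-gen}
Assume \eqref{range}, and let $S=\{0,\dots,n-1\}$. The players have choices only
at state $0$, where
\[
A^1(0)=\{0,1,\dots,k\},\qquad A^2(0)=\{*,0,1,\dots,U-1\}.
\]
Thus $d_1=k$ and $d_2=U$. For a stationary strategy $f$ and $1\le j\le k$, let
$y_j$ be the probability of action $j$. The convention $y_0=1$ remains in force.
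Since $h_u$ is affine in $y$, there are numbers $\gamma_{u,t}(j)$ such that, for
every $f$,
\begin{equation}\label{gamma}
\beta^{n-1}h_u\Big(y,\frac{1-\beta}{\beta}\Big)
=\sum_{j=0}^kf(0,j)\sum_{t=0}^{n-1}\gamma_{u,t}(j)\beta^t.
\end{equation}

Fix $\eta\in(0,1)$. Let $P$ be the transition matrix that moves from $s$ to
$(s-1)^+$ with probability $\eta$, and otherwise to a uniformly chosen state.
The game follows $P$ at the states $s\ge1$, and also at state $0$ when player 2
chooses $*$. In these situations player 2 receives $1$ at state $1$ and $0$
elsewhere. For his other actions $u$, put
\begin{align*}
r^2(0,j,u)&=-\varepsilon\gamma_{u,0}(j),\\
p(t|0,j,u)&=P(0,t)-\varepsilon\eta^{1-t}\gamma_{u,t}(j),\qquad1\le t\le n-1,
\end{align*}
and give the remaining probability to state $0$. Here $\varepsilon>0$ is so small
that all transition probabilities are positive. Player 1 receives $1$ at
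$(0,j,u)$ if $j\ge1$ and $u=(j-1)\bmod U$. All his other rewards are $0$.
\end{example}

\begin{theorem}\label{lower}
The game in Example \ref{ex-gen} is $k$-consistent and has no stationary BNE.
For all $n\ge2$ and $d_1\ge d_2\ge1$, there is a $(K-1)$-consistent game with
these parameters that has no stationary BNE.
\end{theorem}

\begin{proof}
Let $v$ be the value vector of player 2 when he plays $*$. It does not depend on
$f$. Subtracting the value equation at state $0$ from those at the other states
gives
\[
v(1)-v(0)=1,\qquad v(t)-v(0)=\eta\beta\,[v(t-1)-v(0)]\quad(t\ge2).
\]
So $v(t)-v(0)=(\eta\beta)^{t-1}$ for $t\ge1$. By \eqref{gamma}, the loss from one
deviation to $u$ is
\begin{align}
\ell_{0,u}(f,\rho)
&=-r^2(0,f,u)+\beta\sum_{t=1}^{n-1}[P(0,t)-p(t|0,f,u)](\eta\beta)^{t-1}
\nonumber\\
&=\varepsilon\beta^{n-1}h_u(y,\rho).\label{realize}
\end{align}
Every strategy of player 1 earns $0$ against $*$. Therefore $(f,*)\in E(\beta)$
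if and only if $h_u(y,\rho)\ge0$ for all $u$. The vector $y$ in Lemma
\ref{poly}(a) satisfies $y_1+\dots+y_k\le1$, so it defines a strategy. Hence any
$k$ discount factors in $[2/3,1)$ have a common stationary equilibrium.

Suppose that $(f,g)$ is a stationary BNE. Let $j$ be the largest index with
$y_j>0$, and take $\beta$ close to one.

\smallskip
\noindent\textbf{Case I:} $g$ plays $*$ with probability one. By
\eqref{realize} and Lemma \ref{poly}(b), deviating to $j\bmod U$ is profitable.
This is a contradiction.

\smallskip
\noindent\textbf{Case II:} $g$ gives positive probability to some $u\ne*$. The
action $u+1$ is available to player 1 because $U\le k$, and it has positive
expected reward. So his optimal value vector $V$ has $V(0)>0$. He earns nothing
outside state $0$, so $V(0)=\max_sV(s)$. An action at state $0$ with zero
expected immediate reward is then worth at most $\beta V(0)<V(0)$, and $f$ does
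not use it. It follows that $f$ does not use action $0$, that $j\ge1$, and that
$g$ gives positive probability to $u'=(j-1)\bmod U$. Hence the pure strategy
$u'$ is a best response to $f$. But $\ell_{0,u'}(f,\rho)>0$ by Lemma
\ref{poly}(b), so $u'$ earns strictly less than $*$ from state $0$. This is again
a contradiction.
\smallskip

For the last assertion put $k=K-1$, so that $1\le k\le d_1$. If $k\le n-1$, use
Example \ref{ex-sc} and Remark \ref{pad}. If $k\ge n$, then \eqref{K} forces
$n\ge3$ and $d_2\ge3$. By \eqref{K} and \eqref{Kfacts}, condition \eqref{range}
holds with $U=d_2$. Now use Example \ref{ex-gen} and Remark \ref{pad}.
\end{proof}

\begin{remark}
The sufficient conditions of \cite{SH} require $P(f,g)$ to have identical rows or
to be the identity. Such a matrix acts as a scalar on $\R^n/\R\one$. Up to a
positive factor, the loss from each one-step deviation is then affine in $\rho$,
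so $\{\beta:(f,g)\in E(\beta)\}$ is an interval. Consequently, if some $\beta_0$
shares an equilibrium of this kind with every $\beta\in(\beta_0,1)$, any limit
point of these equilibria as $\beta\uparrow1$ is a BNE. So two discount factors
suffice for equilibria of this kind. This does not survive perturbation. In
Example \ref{ex-gen} with $n=3$ and $U=k$, the number $k\ge2$ is arbitrary, and
taking $\eta$ and then $\varepsilon$ small brings every transition probability
as close to $1/3$ as we wish.
\end{remark}

\subsection{History dependent strategies}

In this subsection a strategy may depend on all past states and actions. Nash
equilibrium and BNE are understood in this larger class. Indifference is now
expressed by a power series in $\beta$, as in \cite{CGHST}, and a power series
can have infinitely many zeros.

\begin{example}\label{ex-hist}
Let $S=\{0,1,-1\}$. At state $0$, players 1 and 2 choose $a\in\{-1,1\}$ and
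$b\in\{-1,1\}$. They receive $-ab$ and $b/2$ respectively, and the game moves to
state $ab$. The states $s=\pm1$ are never left. There player 2 has one action and
player 1 chooses $e\in\{-1,1\}$. Player 1 receives $0$ and player 2 receives
$2s+e$.
\end{example}

\begin{theorem}\label{hist}
In Example \ref{ex-hist}, let $(\beta_j)$ be a finite or infinite sequence of
distinct discount factors in $[1/2,1)$.
\begin{enumerate}
\item[(a)] If $\sum_j(1-\beta_j)\le1/2$, some pair of history dependent
strategies is a Nash equilibrium at every $\beta_j$.
\item[(b)] If $\sum_j(1-\beta_j)=\infty$, there is no such pair.
\end{enumerate}
In particular, for every $k$, any $k$ discount factors in $[1-\frac1{2k},1)$ have
a common Nash equilibrium, but the game has no BNE.
\end{theorem}

\begin{proof}
From the states $\pm1$ every strategy pair is an equilibrium, so we start at $0$.
Fix a strategy of player 1. Let $x$ be the mean of $a$. For $t\ge1$, let $u_t(b)$
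be the mean of his action at time $t$ when player 2 has chosen $b$, and put
$y_t=(u_t(1)-u_t(-1))/2\in[-1,1]$. The payoff of player 2 from $b=1$ minus his
payoff from $b=-1$ is $2\Phi(\beta)$, where
\[
\Phi(z)=\frac12+\sum_{t\ge1}(2x+y_t)z^t.
\]
The payoff of player 1 is the mean of $-ab$. For the facts on Blaschke products
used below, see \cite[Chapter 15]{Rudin}.

(a) The Blaschke product
\[
B(z)=\prod_j\frac{\beta_j-z}{1-\beta_jz}=\sum_{t\ge0}B_tz^t
\]
has modulus at most one on the unit disc. Its coefficients are therefore in
$[-1,1]$, and $B_0=\prod_j\beta_j\ge1/2$. Let both players mix equally at state
$0$. At time $t\ge1$, let player 1 choose an action with mean $bB_t/(2B_0)$.
Then $\Phi=B/(2B_0)$, so both players are indifferent at every $\beta_j$.

(b) Consider an equilibrium at some $\beta\ge1/2$. If $b=1$ surely, then $x=-1$
and $\Phi(\beta)\le\frac12-\frac{\beta}{1-\beta}<0$. If $b=-1$ surely, then $x=1$
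and $\Phi(\beta)>0$. Both are impossible. So player 2 mixes, and a common
equilibrium has $\Phi(\beta_j)=0$ for all $j$.

We finish with a classical argument for zeros on a radius (compare \cite{SS}).
We have $|\Phi(z)|\le3/(1-|z|)$ on the unit disc. On the disc $|z-1/2|<1/2$ we
have $|1-z|^2\le1-|z|^2\le2(1-|z|)$. Hence $(1-z)^2\Phi(z)$ is bounded there. It
is not identically zero, because $\Phi(0)=1/2$. After the change of variable
$\zeta=2z-1$, its zeros satisfy the Blaschke condition, so
$\sum_j\big(1-(2\beta_j-1)\big)<\infty$. This proves (b).

Finally, every interval $[\beta_0,1)$ contains a sequence as in (b), so there is
no BNE.
\end{proof}

\section{Continuous time stochastic games}\label{CT}

In continuous time \cite{Neyman,SH}, the transition probabilities are replaced by
rates $\mu(s',s,a^1,a^2)$. These are nonnegative for $s'\ne s$ and sum to zero
over $s'$. A stationary pair $(f,g)$ induces a rate matrix $Q(f,g)$. Its value
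vectors at discount rate $\alpha>0$ are
\[
v^i_\alpha(f,g)=[\alpha I-Q(f,g)]^{-1}r^i(f,g).
\]
The pair is a BNE if it is a Nash equilibrium for all small $\alpha$. We call the
game $k$-consistent if, for some $\alpha_0>0$, any $k$ rates in $(0,\alpha_0]$
have a common stationary Nash equilibrium. The parameters $n,d_1,d_2$ are defined
as before.

\begin{theorem}\label{ct}
Consider continuous time games with parameters $n\ge2$ and $d_1,d_2\ge1$. The
least $k$ for which $k$-consistency guarantees a stationary BNE is
\begin{enumerate}
\item[(a)] $K(n,d_1,d_2)$ in the class of all such games, when $d_1\ge d_2$;
\item[(b)] $\min\{d_1+1,n\}$ in the class of games whose rates do not depend on
the action of player 1.
\end{enumerate}
\end{theorem}

\begin{proof}
We use uniformization \cite{Serfozo}, as in \cite{SH}. Take $\kappa>0$ at least
as large as every $|\mu(s,s,a^1,a^2)|$. Form a discrete time game with the same
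rewards and with
\[
p(s'|s,a^1,a^2)=\delta(s,s')+\mu(s',s,a^1,a^2)/\kappa,
\]
where $\delta$ is the Kronecker delta. For $\beta=\kappa/(\kappa+\alpha)$ and
every stationary pair,
\[
[\alpha I-Q(f,g)]^{-1}=\frac1{\kappa+\alpha}\,[I-\beta P(f,g)]^{-1}.
\]
So the stationary equilibria at $\alpha$ are exactly the members of $E(\beta)$.
The two games therefore agree on $k$-consistency and on the existence of a
stationary BNE. They have the same parameters, and one is controlled by player 2
if and only if the other is. Every discrete time game arises in this way, with
$\kappa=1$ and $\mu=p-\delta$. Theorems \ref{sc}, \ref{upper} and \ref{lower} now
give the result.
\end{proof}

\section{Conclusions}\label{concl}

For finite two-player games, in discrete and in continuous time, we have found
exactly how many discount factors must be compared to decide whether a stationary
BNE exists. Under a single controller this number is at most the number of
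states. When both players affect the transitions, it is two for two states, and
from three states on it has no bound independent of the action sets. For history
dependent strategies in discrete time, even one fixed game can defeat every
finite number. Our upper bounds use the product structure of two-player
equilibria with given supports. That structure is lost with three or more
players, and we have not determined the exact number in that case.

\end{document}
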